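# Extrapolated Trees of Growing Order: The Minimax Risk of Hölder Regression in Every Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Cai, Ma, Dong and Yang (2023) introduced the extrapolated random tree for regression (ERTR) and stated the rate $(\log n/n)^{2s/(2s+d)}$ over the Hölder space $C^{k,\alpha}$, where $s=k+\alpha$, $d$ is fixed and $n$ is large. In this paper, we determine the minimax risk over this space for every $s>0$, every $n$ and every $d$, up to constants that depend on neither $n$ nor $d$. It is
$$
d^{-\min(s,1)}\,n^{-\frac{2s}{2s+d}}\quad\text{for } n\ge e^d,\qquad\text{and}\qquad \Big(\frac{\log(ed/\log n)}{\log n}\Big)^{\min(s,1)}\quad\text{for } ed\le n\le e^d .
$$
A single tree on the ERTR partition attains this risk with probability at least $1-2/n^2$. Its extrapolation coefficients depend on the direction, and its order grows to about $d$ before the first split. We prove that leaves of fixed order lose a factor $d^s$. The minimax lower bound uses a Gaussian field whose rough parts are removed by a multiscale cutoff. We also show that ERTR itself can miss its stated rate when the design density is only bounded above and below.

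## 1. Introduction

Regression trees are popular because they are fast, easy to read, and usable with many covariates. A theory of trees should therefore say how the error depends on the dimension $d$, as well as on the sample size $n$ and the smoothness $s$ of the target.

The dependence on $n$ is well understood. For fixed $d$, the minimax rate is $n^{-2s/(2s+d)}$ (Stone, 1982), and piecewise polynomials are a classical way to reach it (Györfi et al., 2002). Mondrian and tessellation forests reach it for low smoothness (Mourtada et al., 2020; O'Reilly & Tran, 2024). For arbitrary $s$, Cai et al. (2023), building on Okuno & Shimodaira (2020), shrink a leaf towards the query point and extrapolate the resulting averages. Their main theorem states the rate up to a logarithm. Cattaneo et al. (2023) obtain the exact rate at interior points with debiased Mondrian forests, given a smooth enough density. Zhang et al. (2024) obtain it in integrated error with balanced forests and leaves of degree $k$.

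These results do not identify the optimal dependence on $d$. Even with the best depth, the error bounds of Cai et al. (2023) give the order $d^{s}(\log n/n)^{2s/(2s+d)}$, which is uninformative until $\log n$ is of order $d\log d$. Upper bounds with polynomial prefactors are also known for neural networks (Jiao et al., 2023). The closest work to ours is that of Bizeul & Klartag (2025) on Lipschitz functions with Gaussian noise. On the cube, they find the minimax risk $\log d/\log n$ for $d^5\le n\le e^{c\sqrt d\log d}$. They estimate with low-degree polynomials and use random polynomials for the lower bound. In approximation theory, sharp dependence on $d$ is known for periodic Sobolev balls (Kühn et al., 2016), where the same logarithmic expression appears, and has been studied for noiseless uniform recovery (Krieg, 2019). We know of no matching bounds in $(n,d)$ for Hölder regression with $s>1$.

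We obtain such bounds with a *directionally extrapolated random tree* (DERT). Its leaf fit is classical polynomial least squares. What is new is the choice of order, the analysis uniform in $d$, and above all the lower bound. Our contributions are as follows.

(i) Under the assumptions of Cai et al. (2023), DERT attains the rate in the abstract for all $n$ and $d$. For large $n$, this removes the logarithm and replaces the prefactor $d^s$ by $d^{-\min(s,1)}$. The bound tends to zero as soon as $\log n/\log(ed)\to\infty$.

(ii) No estimator does better, for any $s$, $n$ or $d$. In particular, smoothness beyond Lipschitz does not change the order of the risk when $n\le e^d$.

(iii) Both changes to ERTR have a reason. Polynomial leaves of order $L\le d$ lose a factor $(d/(L+1))^s$ for large $n$. Extrapolation with fixed weights fails for a rough density, even when the target is linear.

## 2. Methodology

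Section 2.1 fixes the model, Section 2.2 recalls ERTR, and Section 2.3 defines DERT.

### 2.1. Preliminaries

We observe $n$ i.i.d. pairs $(X_i,Y_i)$ from a distribution $\mathrm P$ on $[0,1]^d\times[-1,1]$. Other bounds on $Y$ follow by scaling. The Bayes function is $f^*(x)=\mathbb E(Y\mid X=x)$, and the excess least squares risk of $f$ is
$$\mathcal E(f):=\|f-f^*\|^2_{L_2(\mathrm P_X)}.$$

We write $|x|$ for the Euclidean norm and $B(x,r)$ for the closed ball. Derivatives are measured in the operator norm: $\|\nabla^jf(x)\|$ is the supremum of $|\partial_{u_1}\cdots\partial_{u_j}f(x)|$ over unit vectors $u_1,\dots,u_j$. Cai et al. (2023) leave this norm unspecified, since it does not matter for fixed $d$.

**Definition 2.1.** Let $k\ge0$ be an integer, $\alpha\in(0,1]$, $s=k+\alpha$ and $\Lambda>0$. The class $C^{k,\alpha}$ consists of the functions $f:[0,1]^d\to[-1,1]$ with $\|\nabla^jf\|\le\Lambda$ for $1\le j\le k$ and
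$$\|\nabla^kf(x)-\nabla^kf(x')\|\le\Lambda|x-x'|^\alpha\quad\text{for all }x,x'.$$

**Definition 2.2.** Let $\kappa\ge1$. The model $\mathcal P$ consists of all $\mathrm P$ with $f^*\in C^{k,\alpha}$ and $\kappa^{-1}\mu\le \mathrm P_X\le\kappa\mu$, for some product probability measure $\mu$ whose marginal densities take values in $[1/\kappa,\kappa]$.

Taking $\mu$ uniform gives the assumption of Cai et al. (2023), a density bounded above and below. Other choices of $\mu$ allow density ratios that are exponential in $d$.

Unless stated otherwise, **the constants $c,C,n_0$ and those hidden in $\lesssim,\gtrsim,\asymp$ depend only on $(s,\Lambda,\kappa)$**. Put $\gamma=2s/(2s+d)$ and $H(t)=t\log(ed/t)$, which is increasing on $(0,d]$. Define
$$
m:=\max\big(\{1\}\cup\{t\in[1,d]:H(t)\le\log n\}\big),\qquad \Psi(n,d):=m^{-(s\wedge1)}\,n^{-\gamma}.\tag{1}
$$
If $ed\le n\le e^d$, then $H(m)=\log n$. In that case $y=ed/m$ satisfies $ed/\log n=y/\log y\in[\sqrt y,y]$. Also $n^{-\gamma}\ge e^{-2s}$ whenever $n\le e^d$. Hence
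$$
\Psi(n,d)\asymp\begin{cases}1,& n\le ed,\\[2pt] \big(\log(ed/\log n)/\log n\big)^{s\wedge1},& ed\le n\le e^d,\\[2pt] d^{-(s\wedge1)}\,n^{-2s/(2s+d)},& n\ge e^d.\end{cases}
$$

### 2.2. Extrapolated Random Tree for Regression

The max-edge partition $\pi_p$ is built in $p$ rounds. In each round, every cell is halved along a randomly chosen longest edge. Each leaf thus has volume $2^{-p}$ and sides $h$ or $h/2$, where
$$h:=2^{-\lfloor p/d\rfloor}.$$
All our results hold for every realization of $\pi_p$.

Let $A(x)$ be the leaf containing $x$, and let $A_r(x)=x+r(A(x)-x)$. Write $f_{\mathrm D,r}(x)$ for the average response in $A_r(x)$, or $0$ if that set contains no observation. Given integers $V>L$, ERTR fits a polynomial of degree $L$ to the points $(r_i,f_{\mathrm D,r_i}(x))$, where $r_i=i/V$, and returns the intercept. Therefore
$$
f_{\mathrm{D,E}}(x)=\sum_{i=1}^Vw_if_{\mathrm D,r_i}(x),\qquad \sum_iw_i=1,\qquad\sum_iw_ir_i^j=0\quad(1\le j\le L),\tag{2}
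$$
with weights that depend only on $V$ and $L$.

### 2.3. Directionally Extrapolated Random Tree

Write each observation in $A(x)$ as $X_i=x+\varrho_iu_i$, where $\varrho_i=\inf\{r:X_i\in A_r(x)\}$. ERTR uses the ratio $\varrho_i$ and discards the direction $u_i$. DERT fits
$$Y_i\approx b_0+\sum_{j=1}^Lb_j(u_i)\,\varrho_i^j$$
by least squares, where $b_j$ is a homogeneous polynomial of degree $j$, and returns $b_0$.

Since $b_j(u_i)\varrho_i^j=b_j(X_i-x)$, one fit serves the whole leaf. Let $\mathcal S_{p,L}$ be the space of functions that are polynomials of total degree at most $L$ on each leaf. DERT is
$$
\hat f_{p,L}:=(-1)\vee(\hat g\wedge1),\qquad \hat g\in\operatorname*{arg\,min}_{g\in\mathcal S_{p,L}}\sum_{i=1}^n(Y_i-g(X_i))^2,\tag{3}
$$
with ties broken by the smallest coefficient norm. To tune it, put
$$B_L:=(4\kappa^3)^{L+1}\binom{L+d}{d},\qquad\eta:=\frac1{4s+2}.$$

**Algorithm 1 (DERT).**

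1. Let $L$ be the largest integer in $[0,d+k]$ with $B_L\le n^\eta$.
2. If $L<d+k$, set $p=0$. Otherwise let $p\ge0$ be the largest integer with $2^pB_L\le\gamma n^{1-\gamma}/24$.
3. Output $\hat f_{p,L}$.

If no integer qualifies in step 1 or 2, that parameter is set to $0$. The rule spends the sample on the order first, and on the depth only afterwards.

## 3. Theoretical Results

Sections 3.1 and 3.2 give matching upper and lower bounds. Section 3.3 treats trees of low order and ERTR, and Section 3.4 discusses computation.

### 3.1. Convergence Rates for DERT in $C^{k,\alpha}$

**Theorem 3.1.** *For all $n,d\ge1$ and all $\mathrm P\in\mathcal P$, the output of Algorithm 1 satisfies*
$$\mathcal E(\hat f_{p,L})\le C\,\Psi(n,d)$$
*with probability at least $1-2/n^2$. The same bound holds in expectation.*

Since $\Psi(n,d)\le n^{-2s/(2s+d)}$, this gives the bound of Cai et al. (2023, Theorem 3.1) at the same confidence level. It has no logarithm, no hidden dependence on $d$, and no condition on $n$. The parameters need not be known.

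**Corollary 3.2.** *Let $n\ge4$. Fit $\hat f_{p,L}$ for all $0\le p,L\le\log_2n$ on $\lceil n/2\rceil$ observations. Let $\hat f$ be the fit with the least squared error on the others. Then $\mathbb E\,\mathcal E(\hat f)\le C\Psi(n,d)$ for every $(s,\Lambda,\kappa)$ and every $\mathrm P\in\mathcal P$.*

### 3.2. Minimax Lower Bound in $C^{k,\alpha}$

**Theorem 3.3.** *For all $n,d\ge1$ and every estimator $\hat f$, there is a $\mathrm P\in\mathcal P$ with uniform $\mathrm P_X$ such that $\mathbb E\,\mathcal E(\hat f)\ge c\,\Psi(n,d)$. Consequently,*
$$\inf_{\hat f}\ \sup_{\mathrm P\in\mathcal P}\ \mathbb E\,\mathcal E(\hat f)\asymp\Psi(n,d).$$

The usual construction places bumps on disjoint balls. In high dimension, these balls cover an exponentially small part of the cube, so we use a stationary Gaussian field instead.

At a typical point, each derivative of this field has operator norm $O(\sqrt d)$. However, the Hölder condition must hold at every point, and a union bound over the cube loses an unbounded factor. We therefore remove the exceptional regions with a cutoff whose derivatives, up to any fixed order, are bounded independently of $d$ (Proposition A.3). The cutoff adapts the decomposition of sparse random sets into "islands", due to Gács (2001) and Durand et al. (2012).

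### 3.3. Lower Bounds for Trees of Low Order and for ERTR

Call an estimator *leafwise of order $L$* if, on each leaf of $\pi_p$, it is a polynomial of degree at most $L$ determined by the observations in that leaf. The ordinary random tree has $L=0$, and the usual choice for $C^{k,\alpha}$ is $L=k$.

**Theorem 3.4.** *For all $n,d,p,L$, every leafwise estimator of order $L$ satisfies*
$$\sup_{\mathrm P\in\mathcal P}\mathbb E\,\mathcal E(\hat f)\ge c\,d^{-(s\wedge1)}\min\Big\{1,\Big(\frac d{L+1}\Big)^sn^{-\gamma}\Big\}.$$

For $n\ge\max(e^d,d^{s+d/2})$, the right-hand side equals $c\,(d/(L+1))^s\,\Psi(n,d)$. An order proportional to $d$ is thus necessary, although the target has only $k$ derivatives.

The next result explains why we do not keep the fixed weights in (2).

**Proposition 3.5.** *Let $d=1$ and $V>L\ge k\ge1$. Take the depth $2^p\asymp(n/\log n)^{1/(2s+1)}$ used in the proof of Cai et al. (2023, Theorem 3.1). There are a fixed distribution, with $Y=X$ and density in $[1/2,2]$, and a constant $c'>0$ such that*
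$$\mathcal E(f_{\mathrm{D,E}})\ge c'(\log n)^{-2}(\log n/n)^{2/(2s+1)}$$
*with probability tending to one.*

Since $s>1$, this is polynomially slower than the rate stated for ERTR. We read that theorem as a bound on the excess risk: its display is printed with the empirical risk, but its proof bounds $\|f_{\mathrm{D,E}}-f^*\|_\infty$. The gap is in the proof of their Proposition 2.4, where the coefficients $b_j$ depend on $r$ through the density. It does not arise for the uniform design.

### 3.4. Complexity Analysis

Each leaf has $N_0=\binom{L+d}d\le n^\eta$ coefficients, and $2^pN_0\le n$. Training takes $O(n(d+p+N_0^2))=O(nd+n^{1+2\eta})$ arithmetic operations, and a prediction takes $O(d+p+N_0)$. Both are polynomial in $n$ and $d$ jointly. For fixed $d$, $N_0$ is bounded, so a prediction costs $O(\log n)$, compared with $O(n^\gamma)$ for ERTR.

## 4. Conclusion

We have determined the minimax risk of Hölder regression on the cube jointly in $n$ and $d$, for every smoothness. One tree attains it when its order is allowed to grow with the dimension, and leaves of fixed order cannot. The paper is theoretical and reports no experiments. We have not optimized the constants in $s$, $\Lambda$ or $\kappa$, and their sharp form remains open.

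## References

Adler, R. J. and Taylor, J. E. *Random Fields and Geometry*. Springer, 2007.

Bizeul, P. and Klartag, B. Entropy and learning of Lipschitz functions under log-concave measures. arXiv:2509.10355, 2025.

Bousquet, O. A Bennett concentration inequality and its application to suprema of empirical processes. *C. R. Math.*, 334, 2002.

Cai, Y., Ma, Y., Dong, Y., and Yang, H. Extrapolated random tree for regression. *ICML*, PMLR 202, 2023.

Cattaneo, M. D., Klusowski, J. M., and Underwood, W. G. Inference with Mondrian random forests. arXiv:2310.09702, 2023.

Cohen, A., Davenport, M. A., and Leviatan, D. On the stability and accuracy of least squares approximations. *Found. Comput. Math.*, 13, 2013.

Durand, B., Romashchenko, A., and Shen, A. Fixed-point tile sets and their applications. *J. Comput. Syst. Sci.*, 78, 2012.

Gács, P. Reliable cellular automata with self-organization. *J. Stat. Phys.*, 103, 2001.

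Györfi, L., Kohler, M., Krzyżak, A., and Walk, H. *A Distribution-Free Theory of Nonparametric Regression*. Springer, 2002.

Jiao, Y., Shen, G., Lin, Y., and Huang, J. Deep nonparametric regression on approximate manifolds: Nonasymptotic error bounds with polynomial prefactors. *Ann. Statist.*, 51, 2023.

Kaas, R. and Buhrman, J. M. Mean, median and mode in binomial distributions. *Statist. Neerlandica*, 34, 1980.

Krieg, D. Uniform recovery of high-dimensional $C^r$-functions. *J. Complexity*, 50, 2019.

Kühn, T., Mayer, S., and Ullrich, T. Counting via entropy: New preasymptotics for the approximation numbers of Sobolev embeddings. *SIAM J. Numer. Anal.*, 54, 2016.

Mourtada, J., Gaïffas, S., and Scornet, E. Minimax optimal rates for Mondrian trees and forests. *Ann. Statist.*, 48, 2020.

Okuno, A. and Shimodaira, H. Extrapolation towards imaginary 0-nearest neighbour and its improved convergence rate. *NeurIPS*, 33, 2020.

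O'Reilly, E. and Tran, N. M. Minimax rates for high-dimensional random tessellation forests. *J. Mach. Learn. Res.*, 25, 2024.

Stone, C. J. Optimal global rates of convergence for nonparametric regression. *Ann. Statist.*, 10, 1982.

Tropp, J. A. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 12, 2012.

Zhang, Y., Ji, W., and Bradic, J. Adaptive split balancing for optimal random forest. arXiv:2402.11228, 2024.

---

Appendix A states the intermediate results. Appendix B proves them and the results of Section 3.

## A. Error Analysis

### A.1. Error Analysis of DERT

Let $g^*$ be the projection of $f^*$ onto $\mathcal S_{p,L}$ in $L_2(\mathrm P_X)$. Clipping cannot increase the error, so
$$
\mathcal E(\hat f_{p,L})\le\|f^*-g^*\|^2_{L_2(\mathrm P_X)}+\|\hat g-g^*\|^2_{L_2(\mathrm P_X)}.\tag{4}
$$
The next two propositions bound the approximation error and the sample error for $\mathrm P\in\mathcal P$.

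**Proposition A.1.** *If $L\ge k$, then*
$$\|f^*-g^*\|^2_{L_2(\mathrm P_X)}\lesssim d^{(s-1)_+}\Big(\frac{h^2}{L+1}\Big)^s.$$

**Proposition A.2.** *Suppose that $p=0$ or $L\ge d$. Let $K=2^pB_L$, and suppose that $n\ge3$ and $24K\log n\le n$. Then, with probability at least $1-2/n^2$,*
$$\|\hat g-g^*\|^2_{L_2(\mathrm P_X)}\lesssim\frac{K+B_L\log n}n.$$

### A.2. Error Analysis for the Lower Bounds

Let $G$ be the centered Gaussian field on $\mathbb R^d$ with covariance $e^{-|x-x'|^2/2}$. Its paths are smooth. Put $G_\ell(x)=G(x/\ell)$. Below, $\|\cdot\|_2$ and inner products of functions refer to Lebesgue measure on $[0,1]^d$.

**Proposition A.3.** *Let $J\ge1$ be an integer and $\varepsilon>0$. There is a constant $C_{J,\varepsilon}$ with the following property. For every $d$ and every bounded $Q\subset\mathbb R^d$, there is a smooth $\chi:\mathbb R^d\to[0,1]$, depending measurably on $G$, such that for all $x\in Q$*
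$$\max_{0\le j\le J}\|\nabla^j(\chi G)(x)\|\le C_{J,\varepsilon}\sqrt d\quad\text{for every path of }G,\qquad\mathbb P(\chi(x)\ne1)\le\varepsilon.$$

This yields a prior on $C^{k,\alpha}$ that is close to Gaussian.

**Proposition A.4.** *There is a constant $c_0\in(0,1/3]$ with the following property. For $0<\ell\le\sqrt d$, put*
$$a:=c_0\,(\ell/\sqrt d)^{s\wedge1}\,(\ell\wedge1)^{(s-1)_+}.\tag{5}$$
*Then there is a random $F\in C^{k,\alpha}$, determined by $G$, with $|F|\le a|G_\ell|$ and $\mathbb E\|F-aG_\ell\|_2^2\le a^2/100$.*

Given $F$, draw the $X_i$ uniformly, and draw $Y_i\in\{-1,1\}$ with conditional mean $F(X_i)$. This distribution belongs to $\mathcal P$.

**Proposition A.5.** *Let $\Pi$ be an orthogonal projection and $\lambda_*>0$. Suppose that $\mathbb E\|\Pi G_\ell\|_2^2\ge1/2$ and $\mathbb E\langle\Pi G_\ell,g\rangle^2\le\lambda_*\|g\|_2^2$ for all $g$. If $\lambda_*na^2\le1/8$, then every estimator satisfies $\mathbb E\|\hat f-F\|_2^2\ge4a^2/25$.*

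## B. Proofs

### B.1. Fundamental Results

For $0<\theta\le1$ and $0<t\le d$, the inequality $\log(ed/t)\ge1$ gives
$$H(t)\ge t,\qquad H(\theta t)\le\theta\log(e/\theta)\,H(t).\tag{6}$$
By (1), $H(m)\le\log n$ if $m>1$, and $H(m)\ge\log n$ if $m<d$. Since $1-\gamma\ge2\eta$, we also have
$$m\le1\vee\log n,\qquad\Psi(n,d)\ge\frac{n^{2\eta-1}}{1\vee\log n}.\tag{7}$$

Fix a leaf $A=\prod_iI_i$, and write $\nu=\mu(\cdot\mid A)=\bigotimes_i\nu_i$. The density of $\nu_i$ with respect to the uniform distribution on $I_i$ has supremum at most $\kappa^2$ times its infimum. Let $E_L(g)$ be the $L_2(\nu)$ distance from $g$ to the polynomials of degree at most $L$.

Let $\|\cdot\|_{\rm HS}$ be the Euclidean norm of the array of entries of a tensor. Fixing all but one index shows that a tensor $T$ of order $j\ge1$ satisfies
$$\|T\|_{\rm HS}^2\le d^{j-1}\|T\|^2.\tag{8}$$

The case $j=1$ of the next lemma, for uniform $\nu$, appears in Bizeul & Klartag (2025, Section 2.3).

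**Lemma B.1.** *Let $1\le j\le L+1$. Let $g\in C^j(\overline A)$, or let $g$ be Lipschitz if $j=1$. Then*
$$E_L(g)^2\le\Big(\frac{j\kappa^2h^2}{L+1}\Big)^j\int\|\nabla^jg\|_{\rm HS}^2\,d\nu.$$

*Proof.* Write $(l)_b=l(l-1)\cdots(l-b+1)$. Let $P_l$ be the Legendre polynomials, orthonormal for $dt/2$ on $[-1,1]$. For $l\ge b\ge1$, integration by parts gives the classical identity
$$\int(1-t^2)^bu^{(b)}P_l^{(b)}\,\frac{dt}2=\frac{(l+b)!}{(l-b)!}\int uP_l\,\frac{dt}2.$$
In particular, the $P_l^{(b)}$ are orthogonal for the weight $(1-t^2)^b$. By Bessel's inequality, the Legendre coefficients of $u$ satisfy $\sum_l(l)_b\hat u_l^2\le\int|u^{(b)}|^2\,dt/2$.

For the orthonormal polynomials of any of our measures on an interval,
$$\sum_l(l)_b\hat u_l^2=\sum_{l\ge0}\big((l+1)_b-(l)_b\big)\inf_{\deg P\le l}\|u-P\|_{L_2}^2.$$
The right-hand side is monotone in the measure. Rescaling to $I_i$ and comparing $\nu_i$ with the uniform distribution, we obtain
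$$\sum_l(l)_b\hat u_l^2\le(\kappa^2h^2)^b\,\|u^{(b)}\|^2_{L_2(\nu_i)}$$
for the coefficients with respect to $\nu_i$. For $b=0$, this is Parseval's identity.

Expand $g$ in the product basis and apply this bound in one coordinate after another. For a multi-index $\beta$ with $\sum_i\beta_i=j$, we get
$$\sum_{\mathbf l}\prod_i(l_i)_{\beta_i}\,\hat g_{\mathbf l}^2\le(\kappa^2h^2)^j\|\partial^\beta g\|^2_{L_2(\nu)}.$$
Multiply by $j!/\beta!$ and sum over $\beta$. The right-hand side becomes $(\kappa^2h^2)^j\int\|\nabla^jg\|_{\rm HS}^2\,d\nu$. By Vandermonde's identity, the left-hand side becomes $\sum_{\mathbf l}(l_1+\dots+l_d)_j\,\hat g_{\mathbf l}^2$, which is at least $(L+1)_jE_L(g)^2$. Finally, $(L+1)_j\ge((L+1)/j)^j$. ∎

**Lemma B.2.** *Let $t$ be an integer with $1\le t\le d/24$, and let $\ell^2=d/(24t)$. Let $\mathsf K$ be the operator on $L_2[0,1]$ with kernel $e^{-(x-y)^2/(2\ell^2)}$. Its eigenvalues $\lambda_0\ge\lambda_1\ge\dots\ge0$ sum to one, and $t/d\le1-\lambda_0\le2t/d$.*

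*Proof.* The trace is one by Mercer's theorem. Since $\iint(x-y)^2\,dx\,dy=1/6$, we have $\lambda_0\ge\langle1,\mathsf K1\rangle\ge1-1/(12\ell^2)$. Since $\ell\ge1$ and $e^{-z}\le1-z/2$ on $[0,1]$,
$$\lambda_0^2\le\iint e^{-(x-y)^2/\ell^2}dx\,dy\le1-\frac1{12\ell^2}.$$
Hence $\lambda_0\le1-1/(24\ell^2)$. ∎

A binomial distribution with an integer mean has that mean as its median (Kaas & Buhrman, 1980). So, for an integer $t$,
$$\mathbb P(\mathrm{Bin}(d,\delta)\ge t)\ge1/2\quad\text{whenever }\delta\ge t/d.\tag{9}$$

### B.2. Proofs of the Results for DERT

#### B.2.1. Proofs Related to Section A.1

*Proof of Proposition A.1.* Write $f=f^*$ and $t=h/\sqrt{L+1}$. Since $\mathrm P_X\le\kappa\mu$, it suffices to prove $E_L(f)\lesssim d^{(s-1)_+/2}t^s$ on each leaf $A$.

Suppose that $k=0$, and put $g(x)=\inf_{z\in A}\{f(z)+\Lambda t^{\alpha-1}|x-z|\}$. This function is $\Lambda t^{\alpha-1}$-Lipschitz, and
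$$0\le f-g\le\Lambda\sup_{\delta\ge0}(\delta^\alpha-t^{\alpha-1}\delta)\le\Lambda t^\alpha.$$
Lemma B.1 with $j=1$ gives $E_L(f)\le\Lambda t^\alpha+E_L(g)\lesssim t^\alpha$.

Suppose that $k\ge1$. We smooth $f$ by a homothetic average with ratio $r=(L+1)^{-1/2}<1$. Let $Z\in A$ have independent coordinates with densities
$$\omega_i(z)=\frac2{|I_i|}\sin^2\frac{\pi(z-\inf I_i)}{|I_i|},\qquad z\in I_i.$$
Define
$$g(x)=(1-r)^{-k}\,\mathbb Ef(x+r(Z-x)),\qquad\Delta_x=\nabla^kf(x+r(Z-x))-\nabla^kf(x).$$
Then $\nabla^k(g-f)(x)=\mathbb E\Delta_x$. Since $r|Z-x|\le t\sqrt d$, inequality (8) gives $\|\Delta_x\|_{\rm HS}^2\le\Lambda^2d^{s-1}t^{2\alpha}$.

Extended by zero, each $\omega_i$ is $C^1$ on $\mathbb R$. The scores $\xi_i=-\omega_i'(Z_i)/\omega_i(Z_i)$ are independent and centered, with $\mathbb E\xi_i^2=4\pi^2/|I_i|^2\le16\pi^2/h^2$. Differentiating the density of $x+r(Z-x)$ in $x$ shows that $g\in C^{k+1}(\overline A)$ and
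$$\partial_i\nabla^kg(x)=\frac{1-r}r\,\mathbb E[\xi_i\Delta_x].$$
Apply Bessel's inequality for the orthogonal family $(\xi_i)$ to each entry of $\Delta_x$. This gives
$$\|\nabla^{k+1}g(x)\|_{\rm HS}^2\le16\pi^2t^{-2}\,\mathbb E\|\Delta_x\|_{\rm HS}^2.$$
Now apply Lemma B.1 to $f-g$ with $j=k$, and to $g$ with $j=k+1$:
$$E_L(f)\le E_L(f-g)+E_L(g)\lesssim\big(t^k+t^{k+1}t^{-1}\big)\,d^{(s-1)/2}t^\alpha.\qquad∎$$

*Proof of Proposition A.2.* We follow the stability approach of Cohen et al. (2013).

A polynomial of degree $l$ on an interval has supremum norm at most $l+1$ times its $L_2$ norm under the uniform distribution. Hence the square of the $l$-th orthonormal polynomial of $\nu_i$ is at most $\kappa^2(l+1)^2\le(4\kappa^2)^l$ for $l\ge1$. It equals $1$ for $l=0$. By the Cauchy–Schwarz inequality, every $g\in\mathcal S_{p,L}$ satisfies
$$\sup_Ag^2\le(4\kappa^2)^L\binom{L+d}d\frac{\kappa}{\mu(A)}\int_Ag^2\,d\mathrm P_X.$$
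We have $\mu(A)\ge\mathrm P_X(A)/\kappa$. Because $p=0$ or $L\ge d$, we also have $\mu(A)\ge2^{-p}\kappa^{-L}$. Therefore
$$\sup_Ag^2\le B_L\min\{2^p,\mathrm P_X(A)^{-1}\}\int_Ag^2\,d\mathrm P_X.\tag{10}$$

Let $\Phi$ be the vector of functions in an $L_2(\mathrm P_X)$-orthonormal basis of $\mathcal S_{p,L}$. By (10), $|\Phi(x)|^2\le K$, so the dimension $N=\mathbb E|\Phi(X)|^2$ is at most $K\le n$. The projection acts leaf by leaf, so $\int_A(g^*)^2d\mathrm P_X\le\mathrm P_X(A)$. Then (10) gives $\|g^*\|_\infty^2\le B_L$.

Let $\hat\Sigma=n^{-1}\sum_i\Phi(X_i)\Phi(X_i)^\top$. The summands are independent and positive semidefinite, with mean $I$ and norm at most $K$. The matrix Chernoff bound (Tropp, 2012, Theorem 1.1) gives
$$\mathbb P(\lambda_{\min}(\hat\Sigma)\le1/2)\le Ne^{-n/(8K)}\le n^{-2}.$$
Outside this event, the normal equations give $\|\hat g-g^*\|_{L_2(\mathrm P_X)}\le2U$, where
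$$U=\sup_{|u|=1}\frac1n\sum_i\langle u,\Phi(X_i)\rangle\,(Y_i-g^*(X_i)).$$

These summands are centered, bounded by $b=2\sqrt{KB_L}$, and have variance at most $v=4B_L$. Since $\mathbb E(Y-g^*(X))^2\le\mathbb EY^2\le1$, we have $\mathbb EU\le\sqrt{K/n}$. By the inequality of Bousquet (2002), with probability at least $1-e^{-\tau}$,
$$U\le2\,\mathbb EU+\sqrt{2v\tau/n}+4b\tau/(3n).$$
Take $\tau=2\log n$ and use $K\log n\le n$. ∎

#### B.2.2. Proofs Related to Section 3.1

*Proof of Theorem 3.1.* We always have $\mathcal E(\hat f_{p,L})\le4$. By (7), this settles $n<n_0$. It also shows that the bound in expectation follows from the bound in probability. Let $n\ge n_0$, with $n_0$ large enough that in particular $B_0\le n^\eta$.

*Case 1: $L<d+k$.* Here $p=0$ and $K=B_L\le n^\eta\le\sqrt n$, so Proposition A.2 applies. Apply Proposition A.1 with the class $C^{0,s\wedge1}$, which contains $f^*$. By (4), with probability at least $1-2/n^2$,
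$$\mathcal E(\hat f_{p,L})\lesssim(L+1)^{-(s\wedge1)}+n^{-1/2}\log n.$$
The second term is $\lesssim1/m$ by (7).

Maximality of $L$ gives $n^\eta<B_{L+1}\le B_{d+k}\le C^d$, and hence $n^{-\gamma}\gtrsim1$. It remains to show that $L+1\gtrsim m$. Suppose that $l:=L+1=\theta m$ with $\theta<1$. Then $m>1$ and $l\le d$, so $\binom{l+d}d\le(2ed/l)^l$. By (6),
$$\eta\log n<\log B_l\le CH(l)\le C\theta\log(e/\theta)\log n.$$
Thus $\theta\gtrsim1$.

*Case 2: $L=d+k$.* Now $4^d\le B_L\le n^\eta$, so $1/\gamma\lesssim d\le\log n$. Since $1-\gamma\ge2\eta$, for $n\ge n_0$ we have
$$B_L\log n\le n^\eta\log n\le\gamma n^{1-\gamma}/24.$$
So step 2 of the algorithm finds a depth, and
$$\gamma n^{1-\gamma}/48<K\le\gamma n^{1-\gamma}/24.$$
As $\gamma\log n\le n^\gamma$, we get $24K\log n\le n$. Proposition A.2 bounds the sample error by $C\gamma n^{-\gamma}\lesssim d^{-1}n^{-\gamma}$.

For the approximation error, $B_L/\gamma\le C^d$ gives
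$$h\le2\cdot2^{-p/d}\le2(48B_L/\gamma)^{1/d}\,n^{-1/(2s+d)}\lesssim n^{-1/(2s+d)}.$$
Since $L+1\ge d$, Proposition A.1 gives the bound $Cd^{(s-1)_+-s}n^{-\gamma}=Cd^{-(s\wedge1)}n^{-\gamma}$. As $m\le d$, both errors are $\lesssim\Psi(n,d)$. ∎

*Proof of Corollary 3.2.* Condition on the first half of the sample. For a candidate $g$, the variable $(Y-g(X))^2-(Y-f^*(X))^2$ is bounded by $4$. It has mean $\mathcal E(g)$ and second moment at most $16\mathcal E(g)$.

By Bernstein's inequality and a union bound, with probability at least $1-n^{-2}$, each validation average is within $\mathcal E(g)/2+C\log n/n$ of its mean. On this event,
$$\mathcal E(\hat f)\le3\min_g\mathcal E(g)+C\log n/n.$$
The last term is $\lesssim\Psi(n,d)$ by (7), and so is the contribution of the complementary event.

The candidates include the output of Algorithm 1 for the sample size $n'=\lceil n/2\rceil$. Let $m'$ be the value of $m$ for $n'$. If $m'=\theta m$ with $\theta<1$, then (6) gives $\log(n/2)\le H(m')\le\theta\log(e/\theta)\log n$. So $\theta\gtrsim1$ and $\Psi(n',d)\lesssim\Psi(n,d)$. Theorem 3.1 completes the proof. ∎

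### B.3. Proofs of the Lower Bounds

#### B.3.1. Proofs Related to Section A.2

*Proof of Proposition A.3.* Constants in this proof depend only on $J$, except for $\Theta$, which depends only on $\varepsilon$.

Let $\mathcal N\subset Q$ be a maximal set with pairwise distances greater than $1$. It is finite, and the balls $B(v,1)$, $v\in\mathcal N$, cover $Q$. By comparing volumes, a ball of radius $R\ge1$ contains at most $(3R)^d$ points of $\mathcal N$. For $v\in\mathcal N$, put
$$Z_v=\max_{0\le j\le J}\ \sup_{x\in B(v,1)}\|\nabla^jG(x)\|.$$

*Step 1: the typical size of $Z_v$.* Fix $j\le J$. For $\tau=(x,u_1,\dots,u_j)\in B(v,1)\times B(0,1)^j$, let $\Gamma_\tau=\partial_{u_1}\cdots\partial_{u_j}G(x)$. The spectral measure of $G$ is the law of $\omega\sim N(0,I_d)$. Hence
$$\mathbb E(\Gamma_\tau-\Gamma_{\tau'})^2=\mathbb E\Big|e^{\mathrm i\langle\omega,x\rangle}\prod_b\langle\omega,u_b\rangle-e^{\mathrm i\langle\omega,x'\rangle}\prod_b\langle\omega,u'_b\rangle\Big|^2\le C|\tau-\tau'|^2.$$
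The inequality follows by changing one factor at a time and using Hölder's inequality, since $\langle\omega,z\rangle\sim N(0,|z|^2)$.

By the Sudakov–Fernique inequality (Adler & Taylor, 2007, Theorem 2.2.3), a centered Gaussian process with smaller increments has a smaller expected supremum. Compare $\Gamma_\tau$ with $\sqrt C\langle\zeta,\tau\rangle$, where $\zeta$ is standard normal in $\mathbb R^{(j+1)d}$. This gives $\mathbb E\sup_\tau\Gamma_\tau\le\sqrt C(j+1)\sqrt d$. By symmetry, $\mathbb E\sup|\Gamma_\tau|\le\mathbb E|\Gamma_{\tau_0}|+2\,\mathbb E\sup\Gamma_\tau$ for any $\tau_0$. Summing over $j$, we obtain
$$\mathbb EZ_v\le C_0\sqrt d.$$

*Step 2: several large values at once.* Let $\tau$ and $\tau'$ be indices attached to $v$ and $v'$, possibly of different orders. Up to sign, $\mathbb E\Gamma_\tau\Gamma_{\tau'}$ is a directional derivative of $e^{-|z|^2/2}$, of order at most $2J$, at $z=x-x'$. It equals $e^{-|z|^2/2}$ times a sum of at most $C$ signed products of inner products among $z$ and the directions. Since $|v-v'|\le|z|+2$,
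$$|\mathbb E\Gamma_\tau\Gamma_{\tau'}|\le C(1+|z|)^{2J}e^{-|z|^2/2}\le\frac{C_1}{1+|v-v'|}.$$

Call $W\subset\mathcal N$ *scattered* if $\sum_{v'\in W}(1+|v-v'|)^{-1}\le4$ for all $v\in W$. For such a set, $\sum_{v\in W}Z_v$ is the supremum of the centered Gaussian variables $\sum_{v\in W}\pm\Gamma_{\tau_v}$. Their variances are at most $\sigma^2=4C_1|W|$. By the Borell–TIS inequality (Adler & Taylor, 2007, Theorem 2.1.1), this supremum exceeds its mean by $y$ with probability at most $e^{-y^2/(2\sigma^2)}$.

For $\Theta>0$, define the set of bad points
$$S_0=\big\{v\in\mathcal N:Z_v>(C_0+\sqrt{8C_1\Theta})\sqrt d\big\}.$$
Taking $y=|W|\sqrt{8C_1\Theta d}$ gives
$$\mathbb P(W\subset S_0)\le e^{-\Theta d|W|}\quad\text{for every scattered }W.\tag{11}$$

*Step 3: the cutoff.* Let $\rho_l=30^l$ for $l\ge0$, and define
$$S_{l+1}=\{v\in S_l:\ \rho_l<|v-v'|\le7\rho_l\text{ for some }v'\in S_l\}.$$
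Since $Q$ is bounded, $S_l$ is eventually empty. By a fixed rule, choose a maximal subset $M_l$ of $S_l\setminus S_{l+1}$ with pairwise distances greater than $\rho_l$. By the definition of $S_{l+1}$, these distances in fact exceed $7\rho_l$.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,5]$ and $0$ on $[9,\infty)$. Put
$$\chi_l(x)=1-\sum_{v\in M_l}\varphi\big(|x-v|^2/\rho_l^2\big),\qquad\chi=\prod_{l\ge0}\chi_l.$$
The function $\chi$ is determined by the finite set $S_0$, so it is measurable in $G$.

The summands in $\chi_l$ have disjoint supports. Thus $0\le\chi_l\le1$, and the chain rule gives $\|\nabla^j\chi_l\|\le C/\rho_l$ for $1\le j\le J$, with no dependence on $d$. By the Leibniz rule, the quantity $\sum_{j=0}^J\|\nabla^jg(x)\|/j!$ is submultiplicative in $g$. For $g=\chi$, it is therefore at most $\prod_l(1+C/\rho_l)\le C'$.

Each $v\in S_0$ lies in some $S_l\setminus S_{l+1}$, and so within $\rho_l$ of a point of $M_l$. As $\rho_l+1<\sqrt5\rho_l$, the function $\chi$ vanishes on a neighbourhood of $B(v,1)$.

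Now let $x\in Q$, and choose $v\in\mathcal N$ with $x\in B(v,1)$. If $v\in S_0$, then $\chi G$ vanishes near $x$. Otherwise $Z_v\le(C_0+\sqrt{8C_1\Theta})\sqrt d$, and the Leibniz rule gives the required bound on the derivatives of $\chi G$.

*Step 4: the cutoff removes little.* Define deterministic families of witness sets by $\mathcal W_0(v)=\{\{v\}\}$ and
$$\mathcal W_{l+1}(v)=\{W\cup W':\ W\in\mathcal W_l(v),\ W'\in\mathcal W_l(v'),\ v'\in\mathcal N,\ \rho_l<|v-v'|\le7\rho_l\}.$$
By induction, if $v\in S_l$, then some $W\in\mathcal W_l(v)$ is contained in $S_0$.

Also by induction, every $W\in\mathcal W_l(v)$ lies within $7\sum_{i<l}\rho_i<\rho_l/4$ of $v$. The two sets joined in the definition of $\mathcal W_{l+1}(v)$ are thus more than $\rho_l/2$ apart. It follows that each $W\in\mathcal W_l(v)$ has $2^l$ points. It is also scattered, because for $w\in W$,
$$\sum_{w'\in W}\frac1{1+|w-w'|}\le1+\sum_{i\ge0}2^i\,\frac2{\rho_i}<4.$$

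Let $N_l=\max_v|\mathcal W_l(v)|$. Then $N_0=1$ and $N_{l+1}\le(21\rho_l)^dN_l^2$, so
$$N_l\le\exp\Big(2^ld\sum_{i\ge0}2^{-i-1}\log(21\cdot30^i)\Big)=630^{2^ld}\le e^{7\cdot2^ld}.$$
Together with (11), this gives $\mathbb P(v\in S_l)\le e^{-(\Theta-7)2^ld}$.

If $\chi(x)\ne1$, then for some $l$ the ball $B(x,3\rho_l)$ contains a point of $S_l$. This ball contains at most $(9\rho_l)^d\le e^{3\cdot2^ld}$ points of $\mathcal N$. Therefore
$$\mathbb P(\chi(x)\ne1)\le\sum_{l\ge0}e^{-(\Theta-10)2^ld}.$$
For $\Theta$ large enough in terms of $\varepsilon$, this is at most $\varepsilon$ for all $d\ge1$. ∎

*Proof of Proposition A.4.* Choose absolute constants $\varepsilon>0$ and $T\ge3$ such that
$$3\big(\varepsilon+\mathbb P(|G(0)|>T/2)\big)\le10^{-4}.$$
Apply Proposition A.3 with $J=k+1$ and $Q=[0,1/\ell]^d$. Put $\tilde G(x)=(\chi G)(x/\ell)$. On $[0,1]^d$ we then have $\|\nabla^j\tilde G\|\le C\sqrt d\,\ell^{-j}$ for $j\le k+1$.

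Fix a smooth odd function $\psi$ with bounded derivatives, such that $\psi(z)=z$ on $[0,1/2]$ and $0\le\psi(z)\le z\wedge1$ for $z\ge0$. Take $c_0\le1/T$, so that $a\le1/T$. Define
$$F=aT\,\psi(\tilde G/T)\quad\text{if }s\le1,\qquad F=\psi(a\tilde G)\quad\text{if }s>1.$$
In both cases $|F|\le1$, and $F$ lies between $0$ and $aG_\ell$. Moreover, $F(x)=aG_\ell(x)$ unless $\chi(x/\ell)\ne1$ or $|G_\ell(x)|>T/2$. The Cauchy–Schwarz inequality and $\mathbb EG(0)^4=3$ give $\mathbb E(F(x)-aG_\ell(x))^2\le a^2/100$. It remains to check the Hölder conditions. The constants $C$ below do not depend on $c_0$.

Let $s\le1$ and $t=\ell/\sqrt d$. Then $|F|\le Tc_0t^s$ and $|\nabla F|\le Cc_0t^{s-1}$. Hence
$$|F(x)-F(x')|\le Cc_0\min\{t^s,t^{s-1}|x-x'|\}\le Cc_0|x-x'|^s.$$

Let $s>1$ and $t=\ell\wedge1$. For $1\le j\le k+1$,
$$\|\nabla^j(a\tilde G)\|\le Cc_0\,\ell^{1-j}t^{s-1}\le Cc_0t^{s-j}.$$
In Faà di Bruno's formula for $\nabla^jF$, a term with $b\ge1$ factors is at most $Cc_0^bt^{bs-j}\le Cc_0t^{s-j}$. So $\|\nabla^jF\|\le Cc_0t^{s-j}$. This is at most $Cc_0$ for $j\le k$, and
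$$\|\nabla^kF(x)-\nabla^kF(x')\|\le Cc_0\min\{t^\alpha,t^{\alpha-1}|x-x'|\}\le Cc_0|x-x'|^\alpha.$$
In both cases, choose $c_0$ so small that $Cc_0\le\Lambda$. ∎

*Proof of Proposition A.5.* We may assume that $|\hat f|\le1$. Let $\mathbb P$ be the joint law of $G$ and the data. Let $\mathbb Q$ be the law in which the labels are replaced by independent fair signs. A sign with mean $z$ has Kullback–Leibler divergence at most $z^2$ from a fair sign. Therefore
$$\mathrm{KL}(\mathbb P\|\mathbb Q)\le n\,\mathbb E\|F\|_2^2\le na^2.$$

Put $g=\Pi\hat f/a$ and $U=\lambda_*^{-1}\big(\langle\Pi G_\ell,g\rangle-\|g\|_2^2/2\big)$. Under $\mathbb Q$, and given the data, $\langle\Pi G_\ell,g\rangle$ is centered Gaussian with variance at most $\lambda_*\|g\|_2^2$. Hence $\mathbb E_{\mathbb Q}e^U\le1$.

The Donsker–Varadhan inequality $\mathbb E_{\mathbb P}U\le\mathrm{KL}(\mathbb P\|\mathbb Q)+\log\mathbb E_{\mathbb Q}e^U$ now gives
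$$\mathbb E\|\Pi G_\ell-g\|_2^2=\mathbb E\|\Pi G_\ell\|_2^2-2\lambda_*\mathbb E_{\mathbb P}U\ge\tfrac12-2\lambda_*na^2\ge\tfrac14.$$
Thus $\mathbb E\|\hat f-aG_\ell\|_2^2\ge a^2/4$. By the triangle inequality and Proposition A.4,
$$\mathbb E\|\hat f-F\|_2^2\ge\big(\tfrac12-\tfrac1{10}\big)^2a^2=\tfrac4{25}a^2.\qquad∎$$

#### B.3.2. Proofs Related to Section 3.2

*Proof of Theorem 3.3.* The worst-case risk is at least the average risk under the prior $F$. It therefore suffices to apply Proposition A.5 with $a^2\gtrsim\Psi(n,d)$.

*Case 1: $m>d/216$.* Take $\ell=n^{-1/(2s+d)}/3$ and $\Pi=I$. By Schur's test, the covariance operator of $G_\ell$ has norm at most $(\sqrt{2\pi}\,\ell)^d\le n^{\gamma-1}=:\lambda_*$. By (5),
$$a^2=c_0^2\,9^{-s}d^{-(s\wedge1)}n^{-\gamma}\gtrsim\Psi(n,d),\qquad\lambda_*na^2\le c_0^2\le1/8.$$

*Case 2: $m\le d/216$.* Take $t=\lceil8m\rceil\le9m\le d/24$ and $\ell^2=d/(24t)\in[1,d]$. Then $a^2=c_0^2(24t)^{-(s\wedge1)}\gtrsim\Psi(n,d)$.

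In the notation of Lemma B.2, the covariance operator of $G_\ell$ is $\mathsf K^{\otimes d}$, with eigenvalues $\lambda_{j_1}\cdots\lambda_{j_d}$. Let $\Pi$ project onto the product eigenfunctions with at least $t$ nonzero indices $j_i$. By Lemma B.2 and (9),
$$\mathbb E\|\Pi G_\ell\|_2^2=\mathbb P\big(\mathrm{Bin}(d,1-\lambda_0)\ge t\big)\ge1/2.$$

For $j\ge1$ we have $\lambda_j\le1-\lambda_0\le2t/d$, so we may take $\lambda_*=(2t/d)^t$. Then
$$\log(1/\lambda_*)=t\log\frac d{2t}\ge\frac{H(t)}2\ge H(m)\ge\log n.$$
The first inequality uses $d/t\ge24>4e$. The second uses (6), with $m/t\le1/8$ and $\frac18\log(8e)<\frac12$. The third uses $m<d$. Hence $\lambda_*na^2\le c_0^2\le1/8$. ∎

#### B.3.3. Proofs Related to Section 3.3

*Proof of Theorem 3.4.* Put $t=L+1$. If $t>d/24$, the claim follows from Theorem 3.3 and $m\le d$. Assume that $t\le d/24$, and let $R$ be the worst-case risk.

*Approximation error.* Take $\ell=(h/2)\sqrt{d/(24t)}$. Divide $[0,1]^d$ into cubes of side $h/2$. On each cube, $\hat f$ is a polynomial of degree less than $t$. After the cube is rescaled to unit size, $G_\ell$ has the covariance operator $\mathsf K^{\otimes d}$ of Lemma B.2.

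In each coordinate, split $L_2[0,1]$ into the constants and their orthogonal complement. For $S\subset\{1,\dots,d\}$, consider the component of the field that lies in the complement exactly for the coordinates in $S$. Its expected squared norm is $\delta^{|S|}(1-\delta)^{d-|S|}$, where
$$\delta=1-\langle1,\mathsf K1\rangle\ge1-\lambda_0\ge t/d.$$
Components with $|S|\ge t$ are orthogonal to all polynomials of degree less than $t$. By (9), $\mathbb E\|\hat f-aG_\ell\|_2^2\ge a^2/2$. Proposition A.4 and the triangle inequality then give
$$R\gtrsim a^2\gtrsim d^{-(s\wedge1)}\min\{1,(d/t)^sh^{2s}\}.\tag{12}$$

*Sample error.* Consider $f^*\equiv\pm b$, with uniform design and labels in $\{-1,1\}$, where $b^2=c\min\{1,2^p/n\}$. The two laws of the data in a given leaf have Kullback–Leibler divergence at most $Cn2^{-p}b^2\le1/2$ for small $c$. Le Cam's two-point bound gives
$$\mathbb E_+(\hat f(x)-b)^2+\mathbb E_-(\hat f(x)+b)^2\gtrsim b^2$$
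for every $x$. Integrating over $x$,
$$R\gtrsim\min\{1,2^p/n\}.\tag{13}$$

If $h\ge2^{-s}n^{-1/(2s+d)}$, then (12) proves the claim. Otherwise $2^p\ge h^{-d}\ge2^{sd}n^{1-\gamma}\ge d^sn^{1-\gamma}$, and (13) proves it. ∎

*Proof of Proposition 3.5.* With the weights in (2), define
$$\beta(\theta)=\sum_{i=1}^V\frac{w_ir_i}{e^{\theta r_i}-1}-\frac1\theta,\qquad\theta>0.$$
This function is real analytic, and $\theta\beta(\theta)\to-1$ as $\theta\to\infty$. We can therefore fix $\theta\in(0,1/2]$ with $\beta(\theta)\ne0$.

Starting at $0$, place consecutive intervals $J_j$, $j\ge10$, of lengths $2^{-\lceil2\log_2j\rceil}$. These lengths are nonincreasing powers of two with sum less than one. Hence the $J_j$ are disjoint dyadic intervals in $[0,1]$, and $|J_j|\ge1/(2j^2)\ge2^{-j}$.

On each dyadic interval $[v,v+2^{-j})\subset J_j$, let the density of $X$ be
$$\frac{\theta\,e^{\theta2^j(x-v)}}{e^\theta-1}.$$
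Let it be $1$ elsewhere. This is a probability density with values in $[1/2,2]$, and it does not depend on $n$.

Let $h=2^{-p}$, and let $x$ lie in a leaf $[v,v+h)\subset J_p$. The interval $A_r(x)$ has left endpoint $x+r(v-x)$ and length $rh$. Direct integration gives
$$f_{\mathrm P,r}(x):=\mathbb E(Y\mid X\in A_r(x))=x+r(v-x+h)+h\Big(\frac r{e^{\theta r}-1}-\frac1\theta\Big).$$
Put $f_{\mathrm{P,E}}=\sum_iw_if_{\mathrm P,r_i}$. By (2), $f_{\mathrm{P,E}}(x)-x=h\beta(\theta)$ on $J_p$. Hence
$$\mathcal E(f_{\mathrm{P,E}})\ge\frac{\beta(\theta)^2h^2}{2p^2}.$$

For any $x$, let $N$ be the number of observations in $A_r(x)$, and let $q=\mathrm P_X(A_r(x))\ge rh/2$. Conditioning on $N$,
$$\mathbb E(f_{\mathrm D,r}(x)-f_{\mathrm P,r}(x))^2\le\mathbb E\frac1{N\vee1}\le\frac2{nq}.$$
It follows that
$$\mathbb E\|f_{\mathrm{D,E}}-f_{\mathrm{P,E}}\|^2_{L_2(\mathrm P_X)}=O(2^p/n)=O(h^{2s})=o(h^2/p^2),$$
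with constants that may depend on $V$ and $L$. By Markov's inequality and the triangle inequality, $\mathcal E(f_{\mathrm{D,E}})\ge\beta(\theta)^2h^2/(8p^2)$ with probability tending to one. Since $p\asymp\log n$ and $h\asymp(\log n/n)^{1/(2s+1)}$, this is the claim. ∎
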